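# On Three-label MRFs: A Dichotomy for Minor-closed Classes of Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pairwise energies in which each term is either submodular or supermodular. Their standard LP relaxation is known to reduce to maximum flow, and we ask when the energy itself can be minimized. The types of the terms form a signed graph. We answer the question for every minor-closed class of signed graphs and every fixed number $K\ge3$ of labels. Three families of embedded graphs are the only obstacles. If the class contains none of them in full, there is a polynomial algorithm and an exact LP of polynomial size. Otherwise exact LPs need size $N^{\Omega(\log N)}$, unconditionally. There is then no polynomial algorithm unless FPT = W[1], and no algorithm with running time $N^{o(\log N)}$ unless the Exponential Time Hypothesis fails. Two of the three families are tractable with two labels. Our main tool converts any number of labels into three and, unlike binarization, preserves both the embedding and the signs of cycles.

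## 1. Introduction

Exact inference in Markov Random Fields (MRFs) usually relies on one of two properties. The graph may have small tree-width, in which case dynamic programming applies. Or the pairwise terms may be submodular, in which case one minimum cut suffices for any number of labels (Ishikawa, 2003; Schlesinger & Flach, 2006).

Kohli et al. (2008) singled out a wider class, in which every term is submodular or supermodular. They showed that on this class the standard relaxation LP-1 coincides with the roof dual of the binarized energy, so that it is solved by a maximum flow. The class contains all binary energies and is therefore NP-hard. Its difficulty comes from *frustrated* cycles, those with an odd number of supermodular edges. This paper determines how much frustration can be tolerated.

**Signed Graphs and Binary Energies** Mark submodular edges as positive and supermodular edges as negative. With two labels much is known about the resulting signed graphs. Weller (2016) characterized tightness of low-level relaxations by forbidden signed minors. Further tractable cases come from the equivalent stable set problem:

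- plane graphs with two frustrated faces (Gerards, 1989);
- graphs without two disjoint frustrated cycles (Artmann et al., 2017), or with boundedly many (Fiorini et al., 2025);
- tree-like combinations of the latter (Choi et al., 2025).

Fiorini et al. (2026) conjecture that excluding any planar odd minor makes the stable set problem tractable. With three labels, planar energies are hard even to approximate when the terms are unrestricted (Li et al., 2016). That result places no limit on the frustration.

**Comparing Two Labels with Three** Binarization treats a multi-label energy as a larger binary one, but it destroys an embedding of the graph. Our first result is that *three* labels suffice to keep the embedding (Theorem 1).

We then show that two frustrated faces are enough to simulate an arbitrary quadratic function of $m$ bits by a three-label planar energy of size $2^{O(\sqrt m)}$. The same holds on the projective plane without two disjoint frustrated cycles (Theorem 2).

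These constructions lead to a classification of all minor-closed classes, which is the same for every $K\ge3$ (Theorem 5). For the size of exact LPs it is unconditional. For running time it assumes FPT $\ne$ W[1]. Under that assumption we also rule out a polynomial algorithm for weighted stable sets in graphs where any two odd cycles intersect or are adjacent (Corollary 2).

The new work lies in the two conversions and the lower bounds. The tractable side combines a known structure theorem with dynamic programming of the kind used by Demaine et al. (2010) and Jaffke et al. (2023). We prove NP-hardness for only one of the three obstacles. Potentials are written in binary throughout.

## 2. Energy Minimization

Graphs may have parallel edges but no loops. Let $\mathcal L_q=\{0,\dots,q-1\}$, and let $[\![\cdot]\!]$ be the indicator of a condition. Each vertex $s$ has a finite ordered set of labels, and

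$$E(x|\theta)=\sum_s\theta_s(x_s)+\sum_{st}\theta_{st}(x_s,x_t)+\theta_{\rm const}.$$

Put $D_{ij}\theta_{st}=\theta_{st}(i,j)+\theta_{st}(i-1,j-1)-\theta_{st}(i,j-1)-\theta_{st}(i-1,j)$. A term is *submodular* if all these numbers are $\le0$, and *supermodular* if all are $\ge0$. For example, $-ij$, $|i-j|$ and $\max(0,i-j)$ are submodular.

Composing an argument with a nondecreasing map preserves the type of a term, and composing it with a nonincreasing map exchanges the two types. In particular, a label set can be enlarged by duplicating its top label.

A *tie* between monotone integer-valued functions $f(x_s)$ and $g(x_t)$ is an edge with term $\Lambda|f-g|$. A *one-sided tie* $f\le g$ has term $\Lambda\max(0,f-g)$. In each construction $\Lambda$ exceeds the sum, over all other terms, of the difference between maximum and minimum. Hence the new ties hold in every minimizer, provided they can hold simultaneously.

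### 2.1. Signed Graphs

A *signed graph* has a sign $\sigma_{st}=\pm1$ on each edge. An energy *respects* it if positive edges carry submodular terms and negative edges carry supermodular terms. Unary terms are unrestricted. The sign of a walk is the product of the signs of its edges.

*Switching* at a vertex changes the signs of its edges, which corresponds to reversing the order of its labels. Two signings with the same negative cycles differ by switchings (Zaslavsky, 1982). A *minor* is obtained by deleting vertices and edges, switching, and contracting positive edges.

A graph without negative cycles is *balanced*. An energy respecting it becomes submodular after switching. It is then minimized by a minimum cut, and LP-1 is tight (Werner, 2007).

### 2.2. Three Families

Let $S$ be the annulus or the projective plane. A signed graph is *drawn on $S$* if it is embedded so that its negative cycles are exactly the non-contractible ones. We consider three families:

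- $\mathcal A$: graphs drawn on the annulus, that is, plane graphs with at most two negative faces.
- $\mathcal P$: graphs drawn on the projective plane. Any two of their negative cycles share a vertex.
- $\mathcal O$: plane graphs whose negative edges all lie on the outer face.

They correspond to the parity handle, the Escher grid and the parity vortex of odd-minor theory (Reed, 1999; Choi et al., 2025).

A *seam* is a simple arc joining the two boundary circles of the annulus, or a one-sided simple closed curve in the projective plane. Cutting $S$ along a seam gives a disc. Suppose a seam avoids the vertices and crosses edges transversally. A cycle is non-contractible exactly when it crosses the seam an odd number of times. So an embedded signed graph is drawn on $S$ exactly when, after switching, its negative edges are those crossed an odd number of times.

### 2.3. Exact Linear Programs

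An *exact LP* for a signed graph $G$ with $K$ labels is a polyhedron $Q$ and a linear map $\pi$ such that

$$\min_xE(x|\theta)=\min_{y\in Q}\langle\theta,\pi(y)\rangle\quad\text{for every }\theta\text{ respecting }G.$$

Its *size* is the number of inequalities defining $Q$. Auxiliary variables are allowed, so the definition covers every linear tightening of LP-1 that depends only on $G$ and $K$.

## 3. From Many Labels to Three

We use the usual threshold bits $z_i=[\![x\ge i]\!]$ (Ishikawa, 2003; Schlesinger & Flach, 2006). Two bits that are known to be ordered fit into one three-label variable, so the paths carrying them can cross there. It turns out that no other crossings are needed.

**Theorem 1.** *Let an energy with at most $K$ labels respect an embedded signed graph $G=(\mathcal V,\mathcal E)$. One can construct in polynomial time a three-label energy with the same minimum, respecting a signed graph $G'$, with the following properties.*

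1. *$G'$ has $O(K^2(|\mathcal V|+|\mathcal E|))$ vertices and edges, and does not depend on $\theta$.*
2. *$G'$ is embedded in a thin neighbourhood of $G$, and each cycle has the sign of the closed walk of $G$ that it follows. In particular, if $G$ is drawn on $S$, so is $G'$.*
3. *With the labels written as $-1,0,1$, every pairwise term is $J_{st}(x_s-\sigma_{st}x_t)^2$ with $J_{st}\ge0$.*
4. *Once a bound on the entries of $\theta$ is fixed, the new potentials are affine functions of $\theta$.*

*Proof.* Give every vertex the labels $0,\dots,h$, where $h=K-1$. Thicken the vertices of $G$ to discs and its edges to bands.

*Vertices.* A *triangle* is the part of a square grid with nodes $n_{ij}$, $1\le i\le j\le h$, where row 1 is on top. Diagonal nodes are binary, and the others have labels $0,1,2$. The *row bit* of a node is $[\![n_{ij}\ge1]\!]$. Its *column bit* is $[\![n_{ij}=2]\!]$ if $i<j$, and its label if $i=j$. Tie consecutive row bits in each row, and consecutive column bits in each column.

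For a vertex $s$, place side by side one triangle per incident edge, and at least one. Tie the end of row $i$ in each triangle to the start of row $i$ in the next. This edge passes below the columns $j<i$ of the next triangle, so the drawing is planar.

When the ties hold, row $i$ carries a single bit $z_i$ through all triangles. Every column $j$ carries $z_j$, because it ends at $n_{jj}$. A label for $n_{ij}$ with these bits exists exactly when $z_i\ge z_j$. Thus the feasible labelings correspond to the values of $x_s$, with $z_i=[\![x_s\ge i]\!]$.

Any unary function of $x_s$ is affine in $z$ and can be placed on diagonal nodes. The top row of each triangle presents $z_1,\dots,z_h$ to one band.

*Edges.* For an edge $st$, let $z,z'$ be the bits of $x_s,x_t$. Put $y_j=z'_j$ if the edge is positive and $y_j=1-z'_j$ otherwise. Up to unary and constant terms,

$$\theta_{st}(x_s,x_t)=-\sum_{i,j}\eta_{ij}z_iy_j,\qquad \eta_{ij}=-\sigma_{st}D_{ij}\theta_{st}\ge0 .$$

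Take an $h\times h$ grid of three-label nodes $g_{ij}$. Along row $i$, tie the bits $[\![g_{ij}\ge1]\!]$ to each other, and tie the first to $z_i$. Along column $j$, use the one-sided ties

$$y_j\ge[\![g_{1j}=2]\!]\ge\dots\ge[\![g_{hj}=2]\!].$$

Give $g_{ij}$ the unary term $-\eta_{ij}[\![g_{ij}=2]\!]$. The ties imply $[\![g_{ij}=2]\!]\le z_iy_j$. Equality everywhere is feasible because $z$ is nonincreasing. Hence minimizing over the grid gives the required term.

The rows enter on the left of the grid and the columns at the top. The columns may be arranged in any order, and the grid may be reflected, so it fits into the band. The only negative edges are those that read $y_j$ in the band of a negative edge. This gives property 2.

*Quadratic terms.* Pad the binary nodes to three labels, and rename all labels $-1,0,1$. Each pairwise term now reads one threshold bit at each end. Replace its edge $uv$ by a path $u,b,b',v$, where unary terms restrict $b,b'$ to $\pm1$.

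The part of $J(x_u-b)^2\pm Jb$ that depends on $b$ is $-2J(x_u\mp\frac12)b$. For large $J$ it forces $b$ to equal the chosen threshold of $x_u$. The resulting value depends on $x_u$ alone and is cancelled by a unary term. Treat $b'$ likewise. The original term is a function of $b,b'$, so up to unary and constant terms it is a nonnegative multiple of $(b-\sigma_{uv}b')^2$.

All large constants depend only on the size of the instance and the bound on $\theta$. All other coefficients are linear in $\theta$. $\square$

## 4. Simulating Arbitrary Energies

### 4.1. The Annulus and the Projective Plane

Fix $S$ and $q\ge2$. We add $q$-label variables one at a time, each interacting arbitrarily with the earlier ones. A step may multiply the size of the graph by a constant, but the number of labels must stay at most $q^2$.

An edge is a *wire* if its term is $\varphi(f(x_s),g(x_t))$, where $f,g$ are nondecreasing maps into $\mathcal L_q$ and $\varphi$ has the type prescribed by the sign. An energy is *narrow* if:

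- it respects a connected graph drawn on $S$;
- every vertex has at most $q^2$ labels;
- its edges are divided into wires and *special* edges, and the special edges form vertex-disjoint paths.

Switching preserves narrowness. The next statement is a variant of the familiar two-page drawing of a subdivided planar graph (cf. Bernhart & Kainen, 1979).

**Statement 1.** The graph of a narrow energy has a seam that contains all vertices and all special edges, and meets the interior of each wire at most five times. It can be found in polynomial time.

*Proof.* Delete the wires and call the remaining components *beads*. Each is a path or a single vertex. Shrink the beads to points and consider the dual of the embedded graph of wires.

There is a seam $\gamma_0$ that avoids the beads and crosses each wire at most once. On the annulus, follow a dual path between the faces containing the boundary circles. On the projective plane, take a one-sided curve inside a face if there is one. Otherwise all faces are discs, and we take a one-sided dual cycle.

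Take a spanning forest of the dual rooted at the faces met by $\gamma_0$. Draw it as disjoint trees, each attached to $\gamma_0$ at one point. Attach one end of every bead to this drawing, or to $\gamma_0$, by an arc inside a face.

Reroute $\gamma_0$ around a thin neighbourhood of each resulting tree, beads included. The new curve is isotopic to $\gamma_0$. It crosses a wire at most once where $\gamma_0$ did, twice along the forest, and once near each end. Finally slide the curve onto each bead from one side, which adds no crossings. $\square$

**Statement 2.** Let $E$ be a narrow energy with $e$ edges. Let $t_1,\dots,t_j$ be vertices with $q$ labels, and let $c_1,\dots,c_j$ be arbitrary functions on $\mathcal L_q^2$. One can add vertices, among them a $q$-label vertex $t$, to obtain a narrow energy with at most $48e+2j$ edges whose minimum over the new vertices other than $t$ is

$$E(x)+\sum_{i=1}^jc_i(x_{t_i},x_t).$$

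*Proof.* Let $\gamma$ be the seam of Statement 1. Subdivide each wire at its intersections with $\gamma$, using $q$-label vertices tied in succession to $f(x_s)$, and put $\varphi$ on the last edge. Every vertex now lies on $\gamma$, and there are at most $6e$ wires.

Cut $S$ along $\gamma$ to get a disc $\Delta$. Each vertex $u$ has two copies on its boundary, and the wires are non-crossing chords. Push $\gamma$ slightly off each bead, including the subdividing vertices, and switch so that the signs count crossings with the pushed seam. Name the copies $u^+$ and $u^-$, where edges reaching $u^-$ cross the pushed seam.

An edge drawn in $\Delta$ then has as its sign the product of the signs of its ends, interior points counting as $+$. We sign all new edges by this rule, so the graph remains drawn on $S$.

Consider a chord from $u^\alpha$ to $v^\beta$. Put $p=f(x_u)$ if $\alpha=+$ and $p=q-1-f(x_u)$ otherwise, and define $p'$ from $g(x_v)$ in the same way. The term of the chord is $\psi(p,p')$ with $\psi$ submodular. Let $R$ bound the absolute values of all $\psi$ and all $c_i$. We make four changes.

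*Crossings.* Replace each chord by a path $u,b,w,b',v$. The vertices $b,b'$ have $q$ labels and are tied to $p,p'$. The labels of $w$ are the pairs $(a_w,y)\in\mathcal L_q^2$ in lexicographic order. The edges $bw$ and $wb'$ are special, with terms

$$2R\,|b-y|-4R\,a_wb\qquad\text{and}\qquad\psi(y,b')-4R\,a_wb'. \tag{1}$$

Both are submodular. To see this, consider the increment of the term when $b$ or $b'$ grows by one. For fixed $a_w$ it is nonincreasing in $y$ and lies within $2R$ of $-4Ra_w$. So it also cannot increase when $a_w$ grows.

*Regions.* The chords divide $\Delta$ into regions. In each region place a vertex $r$ with label $a_r\in\mathcal L_q$, and tie $a_r$ to $a_w$ for every chord on its boundary. These ties connect all the variables $a_r$ and $a_w$. Let $t$ be any region vertex.

*Compensation.* For each end $u^\alpha$ of each chord, join the *opposite* copy $u^{-\alpha}$ to the vertex $r$ of a region incident with it. Give this edge the term

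$$+4R\,a_r\,p, \tag{2}$$

where $p$ is the quantity read at that end. The term is supermodular if $\alpha=+$ and submodular if $\alpha=-$, as the sign $-\alpha$ requires.

*Costs.* Join $t_i^+$ to an incident region vertex $r$ with the submodular term $c_i(x_{t_i},a_r)-4Ra_rx_{t_i}$. Join $t_i^-$ to an incident region vertex $r'$ with the supermodular term $4Ra_{r'}x_{t_i}$.

Inside each region the new edges form a star, so the graph is embedded. The paths $b,w,b'$ are disjoint from each other and from the old special edges, and all other new edges are wires. Thus the energy is narrow. Each chord accounts for eight edges, which gives the stated bound.

Fix the old variables and $x_t=a$. The ties can all hold, so they hold in a minimizer. Then the terms (2) cancel the products in (1), and the two products at each $t_i$ cancel each other. What remains of a chord is

$$\min_y\,\big(2R|p-y|+\psi(y,p')\big)=\psi(p,p').\qquad\square$$

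**Theorem 2.** *Let $S$ be the annulus or the projective plane. Let $F(x)=\sum_ic_i(x_i)+\sum_{i<j}c_{ij}(x_i,x_j)$ be an arbitrary energy with $k$ variables and $q$ labels. There is a three-label energy with minimum $\min F$ that respects a graph drawn on $S$ with $O(50^kq^4)$ vertices and edges. It is computable in time $2^{O(k)}$ times a polynomial in the size of $F$. The graph depends only on $S,k,q$. Once a bound on $c$ is fixed, the potentials are affine in $c$.*

*Proof.* Start from one vertex, apply Statement 2 a total of $k-1$ times, and add the unary terms. The edge counts satisfy $e_1=0$ and $e_{j+1}\le48e_j+2j$, so $e_k\le50^k$. Now apply Theorem 1 with $K=q^2$.

Each step multiplies the bound on the potentials by a polynomial in $q$ and $50^k$. So numbers grow by $O(k^2+k\log q)$ bits in total. The constants $R$ and $\Lambda$ can be chosen from the bound on $c$ alone. The functions $c_{ij}$ are only moved between edges and added to fixed terms, which gives the affine dependence. $\square$

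### 4.2. Negative Edges on One Face

For $\mathcal O$ a construction of polynomial size is available. For coefficients $c_{ij}\in[-1,1]$ write

$$\mathrm{opt}(c)=\min_{z\in\{0,1\}^m}\sum_{i\le j}c_{ij}z_iz_j .$$

**Theorem 3.** *For each $m$ there are a graph in $\mathcal O$ of size $O(m^3)$ and three-label potentials $\theta(c)$ respecting it whose minimum energy is $\mathrm{opt}(c)$. The potentials are affine in $c$, and the construction takes polynomial time.*

*Proof.* *Columns.* For each $i\le m$ draw a bundle of vertical columns, numbered $r=-m,\dots,m$. Column $r$ has *depth* $d=m-|r|$. It is a path with a binary top vertex followed by three-label vertices $v_1,w_1,\dots,v_d,w_d$. Along the path, tie together the top label and the bits $[\![v_j=2]\!]$ and $[\![w_j\ge1]\!]$. Call their common value $\alpha$ the *column bit*.

Join consecutive top vertices of a bundle by negative ties that force them to differ. These are the only negative edges, and they lie on the outer face. The column bits of bundle $i$ alternate between a free bit $z_i$ and $1-z_i$.

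*Rows.* Row $j\le m$ runs horizontally at depth $j$. It has a binary vertex $b$ in every gap of a bundle that borders a column of depth at least $j$. Let $W$ be a large constant. Join $b$ to each of its two columns as follows.

- If the column has depth at least $j$, use two edges with terms $W\big|b-[\![v_j\ge1]\!]\big|$ and $W\big|b-[\![w_j=2]\!]\big|$.
- Otherwise the column has depth $j-1$ and ends just above the row. Use one *end edge* to its last vertex, with term $W|b-\alpha|$.

Join the last vertex $b$ of the row in each bundle to its first vertex $b'$ in the next, with term $W|b-b'|$. The drawing is planar and all these terms are submodular.

If $\alpha=0$, then $w_j=0$ and the bit $u=[\![v_j\ge1]\!]$ is free. If $\alpha=1$, then $v_j=2$ and the bit $u=[\![w_j=2]\!]$ is free. In both cases the two edges from $b$ contribute $W|b-u|+W|b-\alpha|$.

The two columns next to $b$ have opposite bits, so their terms $W|b-\alpha|$ sum to $W$. Up to a constant, a row therefore costs $W$ times the number of changes in its sequence of bits $b$ and $u$. Its minimum is attained when this sequence is a constant $z'_j$, for either value of $z'_j$ and for every $z$.

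*Costs.* For $i\le j$, add $c_{ij}z_iz'_j$ to one end edge between bundle $i$ and row $j$. For $i=j$ also add $(m^2+1)|z_i-z'_i|$. With $W=4m^3$ the end edges remain submodular and every minimizer has constant rows. It then has $z'=z$. Subtracting a constant makes the minimum $\mathrm{opt}(c)$. $\square$

## 5. Solving the Remaining Problems

A *$t$-wall* is a subdivided $t\times t$ hexagonal grid, and its hexagons are *bricks*. Its *top nails* are one designated vertex of degree two on the top side of each brick in the top row. Two paths with ends $a<b$ and $a'<b'$ on the top row, where $a<a'$, are *in series* if $b<a'$, *nested* if $b'<b$, and *crossing* otherwise.

A *separation* $(A,B)$ covers the vertex set and has no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. We write $N(C)$ for the neighbours of $C$ outside $C$.

**Statement 3** (Huynh et al., 2019; Geelen et al., 2009). For every $t$ there is $\kappa$ with the following property. Let $Z$ be a set of $3\kappa$ vertices of a signed graph $G$, and call a set *small* if it has fewer than $\kappa$ vertices in $Z$. Suppose every separation of order less than $\kappa$ has a small side. Then one of the following holds.

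- (a) The all-negative complete graph on $t$ vertices is a minor of $G$.
- (b) $G$ contains a $t$-wall whose bricks are all negative.
- (c) After switching, $G$ contains an all-positive wall of size at least $t$ and $t$ disjoint negative paths that meet it only in their ends. The ends are top nails, and the paths are pairwise in series, pairwise nested, or pairwise crossing.
- (d) There are a set $X$ with $|X|\le\kappa-2$ and a balanced block $B$ of $G-X$ such that $C\cup N(C)$ is small for every component $C$ of $G-X-B$.

This is the $\mathbb Z_2$ case of the flat wall theorem for group-labelled graphs of Huynh et al., which extends Reed (1999). It is applied to a wall that agrees with the tangle of small sides (Robertson et al., 1994). Its clique outcome gives (a) or (d) by the theorem of Geelen et al.

**Theorem 4.** *Fix one graph from each of $\mathcal A$, $\mathcal P$ and $\mathcal O$. If $G$ has none of the three as a minor, then energies respecting $G$ can be minimized in polynomial time, and $G$ has an exact LP of polynomial size. Both bounds are also polynomial in $K$.*

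*Proof.* We first show that for large $t$, each of (a)–(c) gives one of the excluded minors.

In case (a), any fixed signed graph is obtained by using paths of length two for positive edges and of length three for negative edges. In case (b), draw the excluded member of $\mathcal O$ as an unsigned minor of the wall, with each edge running along a private brick. Taking the other side of that brick corrects the sign of the edge.

For case (c), cut the excluded member of $\mathcal A$ or $\mathcal P$ along a seam. This leaves a positive graph in a disc, together with negative connections between boundary points. They are nested for $\mathcal A$ and crossing for $\mathcal P$. For $\mathcal O$, pull the middle of each negative edge out through the outer face, which gives connections in series. A fixed graph in a disc is a minor of every sufficiently large wall, with its boundary points sent to any prescribed top nails in the same order. The negative paths supply the connections.

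Fix such a $t$ and its $\kappa$. We recursively compute, for a subgraph $H$ with a boundary $Z$ of fewer than $3\kappa$ vertices, the table of minimum energies over all labelings of $Z$. Each term is assigned to just one part of the recursion. If $H$ has at most $3\kappa$ vertices, enumerate. Otherwise enlarge $Z$ to $3\kappa$ vertices, to be minimized out afterwards, and distinguish two cases by exhaustive search.

*Some separation $(A,B)$ of order less than $\kappa$ has no small side.* Recurse on $A$ with boundary $(Z\setminus B)\cup(A\cap B)$, and symmetrically on $B$. These boundaries have at most $2\kappa+\kappa-1$ vertices. Combine the two tables by enumeration.

*No such separation exists.* Then (d) holds, and we find $X$ and $B$ by exhaustive search. Each component $C$ of $H-X-B$ has at most one neighbour in the block $B$. Recurse on $C\cup N(C)$ with boundary $N(C)\cup(Z\cap C)$, which has fewer than $2\kappa$ vertices. For each labeling of $X\cup Z$, the resulting tables become constants or unary terms on $B\setminus Z$. Since $B$ is balanced, one minimum cut completes the computation.

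Every call that recurses moves a new vertex into the boundary, and sibling calls have disjoint sets of non-boundary vertices. So at most $|\mathcal V|$ calls recurse, and the running time is polynomial.

For the LP, introduce a variable for every table entry. Wherever the algorithm takes a minimum over an enumeration, bound the variable above by each enumerated expression. Wherever it computes a minimum cut, use the dual of LP-1 with fresh dual variables. This is exact for arbitrary unary terms.

By induction, feasible table variables are at most the true entries, and the true entries are feasible. Hence maximizing the root entry gives $\min E$. The potentials occur only in the right-hand side, and linearly. The dual of this program is an exact LP of polynomial size. $\square$

## 6. The Classification

**Theorem 5.** *Let $\mathcal C$ be a minor-closed class of signed graphs and fix $K\ge3$. Consider $K$-label energies that respect graphs in $\mathcal C$.*

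*If none of $\mathcal A,\mathcal P,\mathcal O$ is a subclass of $\mathcal C$, they can be minimized in polynomial time and have exact LPs of polynomial size. Otherwise:*

1. *$\mathcal C$ contains an infinite sequence of graphs whose exact LPs need size $N^{\Omega(\log N)}$, where $N$ is the size of the graph.*
2. *There is no polynomial algorithm unless FPT = W[1].*
3. *Under the Exponential Time Hypothesis (ETH), no algorithm takes time $N^{o(\log N)}$ on inputs of length $N$.*

*If $\mathcal O\subseteq\mathcal C$, the problem is moreover NP-hard.*

*Proof.* The first claim is Theorem 4. For the lower bounds, padding the label set lets us take $K=3$.

Let $m=k^2$. Group the $m$ bits in $\mathrm{opt}(c)$ into $k$ variables with $q=2^k$ labels each. Theorem 2 or Theorem 3 gives a graph in $\mathcal C$ of size $2^{O(k)}$ and potentials $\theta(c)$, affine in $c$, with minimum $\mathrm{opt}(c)$.

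(1) Let $(Q,\pi)$ be an exact LP for this graph, and let $Q_0$ be its optimal face for $\theta(0)$, where the value is $0$. Since $Q$ is a polyhedron, for each $c$ and all sufficiently small $\varepsilon>0$ we have

$$\varepsilon\,\mathrm{opt}(c)=\min_{y\in Q}\langle\theta(\varepsilon c),\pi(y)\rangle=\varepsil\min_{y\in Q_0}\langle\theta(c)-\theta(0),\pi(y)\rangle .$$

The map $c\mapsto\theta(c)-\theta(0)$ is linear. So a linear image of $Q_0$ has the same support function as the correlation polytope $\mathrm{conv}\{(z_iz_j)_{i\le j}\}$, and therefore equals it. Every extended formulation of this polytope has size $2^{\Omega(m)}$ (Fiorini et al., 2015). As $m=\Omega(\log^2N)$, the bound follows.

(3) Maximum stable set on $m$ vertices is a special case of $\mathrm{opt}(c)$: take $c_{ii}=-1$, take $c_{ij}=1$ on edges, and set the other coefficients to zero. An $N^{o(\log N)}$ algorithm would solve it in time $2^{o(k^2)}=2^{o(m)}$. This contradicts ETH (Impagliazzo et al., 2001).

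(2) For $\mathcal O$, the same reduction through Theorem 3 is polynomial. This proves NP-hardness, and P = NP implies FPT = W[1].

For $\mathcal A$ and $\mathcal P$, take a simple graph on $q$ vertices. Let $c_{ij}(x_i,x_j)$ be $0$ if $x_i,x_j$ are adjacent and $1$ otherwise. The minimum is zero exactly when the graph has a $k$-clique. By Theorem 2, a polynomial algorithm would decide this in time $2^{O(k)}q^{O(1)}$, and $k$-clique is W[1]-complete (Downey & Fellows, 1995). $\square$

### 6.1. Consequences

Both consequences use the standard passage from energies to weighted stable sets. For a three-label vertex $s$, create two adjacent nodes representing $[\![x_s=2]\!]$ and $[\![x_s=0]\!]$, with signs $+$ and $-$. For a binary vertex create one node $[\![x_s=1]\!]$, with sign $+$.

Up to unary and constant terms, $\theta_{st}$ is a sum of products $\eta\,\ell\ell'$ of these indicators. Represent each product as follows.

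- If $\eta>0$, join $\ell$ to $\ell'$ by a path with two inner nodes of weight $\eta$. A best stable set gains $\eta(1-\ell\ell')$ from them.
- If $\eta<0$, join them by a path with one inner node of weight $|\eta|$. The gain is $|\eta|(1-\ell)(1-\ell')$.

Absorb the linear terms into the weights of the indicator nodes, and delete nodes of negative weight. The maximum weight of a stable set is then a constant minus $\min E$.

Since the energy respects the signs, each such path has $(-1)^{\rm length}=\sigma_{st}\,\mathrm{sign}(\ell)\,\mathrm{sign}(\ell')$. The edge between the two nodes of one vertex satisfies this with $\sigma=1$. Thus a cycle is odd exactly when it follows a negative closed walk of $G$.

**Corollary 1.** Binary energies respecting graphs in $\mathcal A$ or $\mathcal P$ can be minimized in polynomial time. Hence, unless FPT = W[1], no polynomial conversion to two labels preserves both the minimum and property 2 of Theorem 1.

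*Proof.* The stable set instance is planar with at most two odd faces, or has no two disjoint odd cycles. These cases are solved by Gerards (1989) and Artmann et al. (2017). Such a conversion would therefore give a polynomial algorithm for the $k$-clique instances in the proof of Theorem 5. $\square$

Graphs in which any two odd cycles intersect or are joined by an edge underlie the algorithms of Bonamy et al. (2021) for cliques in disk graphs. Their stable set problem has approximation schemes and subexponential algorithms (Dvořák & Pekárek, 2023).

**Corollary 2.** On graphs in which any two odd cycles intersect or are joined by an edge, maximum weight stable set has no polynomial algorithm unless FPT = W[1]. Under ETH it has no $N^{o(\log N)}$ algorithm.

*Proof.* Apply the construction to the three-label energies drawn on the projective plane. Each odd cycle follows a negative closed walk, which contains a negative cycle. Two such cycles share a vertex $s$. Both odd cycles then contain one of the two adjacent nodes of $s$. $\square$

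## 7. Conclusions

For energies with submodular and supermodular terms, three labels can replace any number without changing the surface or the pattern of frustration. On minor-closed classes, the boundary of polynomial-size exact LPs is therefore the same for all $K\ge3$. Assuming FPT $\ne$ W[1], so is the boundary of polynomial time, and it differs from the binary one.

Two questions remain for the annulus and the projective plane. We do not know whether these cases are NP-hard or admit quasi-polynomial algorithms. Also, our ETH instances use numbers with up to $O(\log^2N)$ bits, so polynomially bounded integer potentials may be easier.
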